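# Goodness-of-Fit Tests for Symmetric Stable Distributions – Uniform Accuracy up to the Normal Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the empirical characteristic function test of Matsui and Takemura for symmetric stable distributions, and its version for elliptical stable distributions in any dimension. All parameters, including the exponent $\alpha$, are estimated by maximum likelihood. The known limit theorem concerns a fixed $\alpha<2$ and has no error bound. We prove that it holds uniformly in $\alpha\in[b,2]$, for any $b>0$, with error at most $(\log n)^C/n$ in Kolmogorov distance. The range includes the normal distribution, where the Fisher information is infinite. We also prove that the uniform error is at least $c(\log\log n)^2/n$. Thus the rate is optimal up to logarithms, and the classical rate $1/n$ is false. The tests with plug-in and with parametric bootstrap critical values have level error at most $(\log n)^C/n$ over the same range.

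## 1. Introduction.

Stable distributions extend the normal distribution to heavy-tailed data, and their fit is most conveniently checked through the characteristic function. In applications the estimated exponent is often close to 2, where regular likelihood theory breaks down. In this paper we determine, up to logarithms, how accurate the asymptotic null distribution is when this region is included.

Let $f(x;\theta)$ be the density on $\mathbf R^d$ with characteristic function
$$\Phi(t;\theta)=\exp(i\mu't-|\Sigma t|^\alpha),\qquad \theta=(\eta,\alpha),\quad \eta=(\mu,\Sigma),$$
where $\Sigma$ is symmetric and positive definite. In the standard case $\eta_0=(0,\mathrm{Id})$ we write $f(x;\alpha)$ and $\Phi(t;\alpha)$. We put $\ell=\log f$, $\varphi=f(\cdot\,;2)$ and $\Delta=2-\alpha$.

Fix $0<a<b<2$. Given a sample $X_1,\dots,X_n$, the maximum likelihood estimator (MLE) $\hat\theta$ is a global maximizer of the likelihood over all $\eta$ and $\alpha\in[a,2]$, chosen measurably and equivariantly. Some bound $a>0$ is necessary, since otherwise the likelihood is unbounded (DuMouchel (1973)). The test statistic is
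$$D_n=n\int\Big|\frac1n\sum_{j=1}^n e^{it'\hat\Sigma^{-1}(X_j-\hat\mu)}-e^{-|t|^{\hat\alpha}}\Big|^2w(t)\,dt,\qquad w(t)=e^{-\kappa|t|^{\bar\alpha}},$$
with fixed $\kappa,\bar\alpha>0$. A change of variable gives
$$D_n=\int|\hat Z_n(t)|^2\det\hat\Sigma\;w(\hat\Sigma t)\,dt,\qquad \hat Z_n(t)=\frac1{\sqrt n}\sum_{j=1}^n\{e^{it'X_j}-\Phi(t;\hat\theta)\}.\tag{1.1}$$
Since $D_n$ is affine invariant, we take the true parameter to be $\theta_0=(\eta_0,\alpha)$, with $\alpha\in[b,2]$.

For $d=1$ and $\bar\alpha=1$ this is the statistic of Matsui and Takemura (2008), who extended the Cauchy test of Gürtler and Henze (2000). Their Theorems 2.3 and 2.5 (arXiv numbering) give the weak limits of $\hat Z_n$ and $D_n$ at a fixed exponent. These rest on the asymptotic linearity of the MLE, established for interior parameters by DuMouchel (1973) and Matsui (2021). Multivariate tests were later developed by Meintanis, Ngatchou-Wandji and Taufer (2015), Karling, Genton and Meintanis (2023) and Meintanis, Nolan and Pretorius (2024). To our knowledge, this literature contains neither an error bound nor a limit theorem that is uniform as $\alpha\uparrow2$.

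Concerning the boundary, DuMouchel (1983) showed that the MLE is non-regular at $\alpha=2$. Nagaev and Shkol'nik (1988) and Matsui (2005) found the rates at which the Fisher information diverges when $d=1$.

Errors of order $1/n$ are known for degenerate $U$-statistics (Bentkus and Götze (1999)), but that theory does not suffice here. Linearizing the MLE changes $D_n$ by a term of order $n^{-1/2}$. Moreover, the higher-order expansion of the MLE runs in powers of $(n\Delta)^{-1/2}$, which need not be small. We therefore do not try to make the remainder smaller than $n^{-1/2}$. We show that it depends only very weakly on the observations outside the far tail.

The rest of the paper is arranged as follows. Section 2.1 gives the expansion of the MLE, and Section 2.2 gives the limit theorem with upper and lower error bounds. Section 3 treats critical values. The proofs are in the appendices.

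## 2. Main results

Throughout, $n$ is large. Positive constants $c,C$ may change from line to line, but do not depend on $n$ or on the true $\alpha$.

We write $A\prec B$, or $A=O_\prec(B)$, if for every $K$ there is $C$ such that
$$\sup_{\alpha\in[b,2]}P_\alpha\{|A|>(\log n)^CB\}\le Cn^{-K}.$$
This is a variant of the stochastic domination notation of random matrix theory. For nonrandom quantities it is an inequality up to a power of $\log n$. If $B\ge n^{-C}$ is nonrandom and $E|A|^2\le n^C$, the relation passes to expectations and conditional expectations of $|A|$. "With high probability" means with probability $1-O(n^{-K})$ for every $K$, uniformly in $\alpha$.

We also write $PF=EF(X_1)$, $\mathbb P_nF=n^{-1}\sum_jF(X_j)$ and $\mathbb G_n=\sqrt n(\mathbb P_n-P)$.

### 2.1 The estimator and its asymptotic properties

Let $s_\alpha(x)$ and $I(\alpha)$ be the score vector and the Fisher information at $(\eta_0,\alpha)$. Put
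$$V(\alpha)=I(\alpha)^{-1}\quad(\alpha<2),\qquad V(2)=\mathrm{diag}\big(I_{\eta\eta}(2)^{-1},0\big).$$
We expand around a point slightly farther from the boundary than $\theta_0$:
$$\rho=\Delta+1/n,\qquad \alpha_*=2-\rho,\qquad \theta_*=(\eta_0,\alpha_*).$$
With $\langle x\rangle=e+|x|$, define
$$\lambda(x)=\log\langle x\rangle,\qquad \omega_\alpha(x)=\langle x\rangle^{-d-\alpha},\qquad \omega=\omega_{\alpha_*},\qquad q=\frac{\omega}{\varphi+\rho\,\omega}.$$
The function $q$ is bounded on the unit ball $B$ and has bounded mean, but it rises to $1/\rho$ in the tail.

Let $X_1',\dots,X_n'$ be an independent copy of the sample. For a statistic $A$, let $\delta_jA$ be $A$ minus its value when $X_j$ is replaced by $X_j'$. Put $q_j=q(X_j)+q(X_j')$.

**Theorem 2.1.** *We have $|\hat\eta-\eta_0|\prec n^{-1/2}$ and $|\hat\alpha-\alpha|\prec\sqrt{\rho/n}$. Moreover,*
$$\sqrt n(\hat\theta-\theta_0)=l+n^{-1/2}Q(\zeta)+R,\qquad l=V(\alpha_*)\mathbb G_ns_{\alpha_*},\quad \zeta=\mathbb G_nz,$$
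*where:*

1. *$Q$ is a vector of quadratic forms with nonrandom coefficients $\prec1$.*
2. *$z$ is a vector function of fixed dimension with $|z|\le(\lambda\log n)^C(1+\sqrt\rho\,q)$, and each of its derivatives is $\prec1$ on $B$.*
3. *$R\prec n^{-1/2}$, and $\delta_jR\prec n^{-3/2}q_j$ uniformly in $j$.*

The proof is given in Appendix A.

### 2.2 Asymptotic theory of the test statistic

For $\alpha\in[a,2]$, let $Z_\alpha$ be the centered Gaussian process with $Z_\alpha(-t)=\overline{Z_\alpha(t)}$ and covariance function
$$\Gamma_\alpha(s,t)=e^{-|s-t|^\alpha}-e^{-|s|^\alpha-|t|^\alpha}-\nabla_\theta\Phi(s;\alpha)'\,V(\alpha)\,\overline{\nabla_\theta\Phi(t;\alpha)}.$$
Let $G_\alpha$ be the distribution function of $\int|Z_\alpha|^2w$. For $d=1$ and $\alpha<2$, $\Gamma_\alpha$ is the covariance function of Matsui and Takemura. Up to scaling, $\Gamma_2$ is that of the normality test in Henze and Wagner (1997).

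**Theorem 2.2.** *Let the true exponent be any sequence $\alpha_n\in[b,2]$ with $\alpha_n\to\alpha$. Then $\hat Z_n$ converges weakly to $Z_\alpha$ in $C(\mathbf R^d)$, with the topology of locally uniform convergence.*

Our main result is the following.

**Theorem 2.3.** *For all large $n$,*
$$\sup_{\alpha\in[b,2]}\ \sup_x\big|P_\alpha(D_n\le x)-G_\alpha(x)\big|\le\frac{(\log n)^C}{n}.$$

The logarithmic factor cannot be removed, even by modifying the statistic.

**Theorem 2.4.** *There is $c>0$ such that, for all large $n$ and every real statistic $T_n=T_n(X_1,\dots,X_n)$,*
$$\sup_{2-(\log n)^4/n\le\alpha\le2}\ \sup_x\big|P_\alpha(T_n\le x)-G_\alpha(x)\big|\ge c\,\frac{(\log\log n)^2}{n}.$$

The proofs are given in Appendix B. We do not determine the exact logarithmic factor.

## 3. Approximation of the critical values

The null distribution depends on the unknown $\alpha$. In their Remark 4.1, Matsui and Takemura discuss maximizing the critical value over $\alpha$, or inserting $\hat\alpha$ into it. We show that insertion is uniformly accurate.

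Fix $\xi\in(0,1)$. Let $c_\xi(\alpha)$ be the upper $\xi$ point of $G_\alpha$, and let $c_{n,\xi}(\alpha)$ be the upper $\xi$ point of the exact distribution of $D_n$. Thus $c_{n,\xi}(\hat\alpha)$ is the parametric bootstrap critical value.

**Theorem 3.1.** *For all large $n$, and for both $\hat c=c_\xi(\hat\alpha)$ and $\hat c=c_{n,\xi}(\hat\alpha)$,*
$$\sup_{\alpha\in[b,2]}\big|P_\alpha(D_n>\hat c)-\xi\big|\le\frac{(\log n)^C}{n}.$$

The proof is given in Appendix C.

**Remark 3.1.** Matsui and Takemura also consider an integrated squared error estimator, which we do not treat. Its linear representation cannot extend to $\alpha=2$. It would give the nonpositive variable $\sqrt n(\hat\alpha-2)$ a nondegenerate centered normal limit.

## A. Proof of Theorem 2.1

The indices $r,s,v$ run over the coordinates of $\theta$. The last coordinate is labelled $\alpha$.

### A.1 The density and the Fisher information

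**Lemma A.1.** *The following hold uniformly in $\alpha\in[a,2]$, with $f=f(x;\alpha)$.*

(a) *$|\partial_x^j\partial_\alpha^kf|\le C\omega_\alpha\langle x\rangle^{-|j|}\lambda^k$ and $|\partial_x^j(f-\varphi)|\le C\Delta\,\omega_\alpha\langle x\rangle^{-|j|}$.*

(b) *$f\asymp\varphi+\Delta\omega_\alpha$.*

(c) *There are $x_0$ and $\alpha_1\in(a,2)$ such that $-\partial_\alpha f\ge c\,\omega_\alpha$ for $|x|\ge x_0$ and $\alpha\ge\alpha_1$. The radial function $h=-\partial_\alpha f(\cdot\,;2)$ satisfies $h\sim c_0|x|^{-d-2}$ at infinity, with $c_0>0$, and $|\nabla h|\le C\langle x\rangle^{-d-3}$.*

(d) *Let $\eta$ be near $\eta_0$ and $y=\Sigma^{-1}(x-\mu)$. A $\theta$-derivative of $\ell(x;\theta)$ of order $k\ge1$, in which $\alpha$ occurs $m$ times, is bounded by*
$$C\big(1+|\log f(y;\alpha)|\big)^k\big(\omega_\alpha(y)/f(y;\alpha)\big)^m.$$

*Proof.* On bounded sets of $x$, $f$ is smooth in $(x,\alpha)$. It is positive, being a normal scale mixture. So for (a)–(c) we need only consider large $|x|$.

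Write $e^{-|t|^\alpha}=1-|t|^\alpha+F(t,\alpha)$. For $t\ne0$,
$$|\partial_t^\beta\partial_\alpha^kF|\le C|t|^{2\alpha-|\beta|}(1+|\log|t||)^k.$$
Fourier inversion gives, for $x\ne0$,
$$f=c_\alpha|x|^{-d-\alpha}+\check F(x,\alpha),\qquad c_\alpha=\frac{\alpha2^{\alpha-1}\Gamma((d+\alpha)/2)}{\pi^{d/2}\Gamma(1-\alpha/2)}.$$
Here $c_\alpha\asymp\Delta$, and its derivative at 2 is negative.

Split $F$ smoothly into pieces supported on $|t|\asymp2^p$, $p\in\mathbf Z$. By integration by parts, the $p$-th piece contributes at most
$$C2^{p(d+2\alpha+|j|)}(1+|p|)^k(1+2^p|x|)^{-N}$$
to $\partial_x^j\partial_\alpha^k\check F$, for any $N$. Summing over $p$,
$$|\partial_x^j\partial_\alpha^k\check F|\le C|x|^{-d-2\alpha-|j|}\lambda^k\qquad(|x|\ge1).$$
Since $\check F(x,2)=\varphi(x)$, we also get $|\partial_x^j(\check F-\varphi)|\le C\Delta|x|^{-d-2\alpha-|j|}\lambda$. This proves (a)–(c).

For (d), put $H=1+|\log f(y;\alpha)|$. From $\varphi\le Cf\le C\omega_\alpha$ we obtain $\langle y\rangle^{2k}\varphi\le CH^kf$ and $\lambda\le CH$. By (a), a derivative of $f(x;\theta)$ of order $k$ is therefore at most $CH^kf$ if it does not involve $\alpha$, and at most $CH^k\omega_\alpha$ otherwise. The chain rule for $\log f$ gives (d). $\square$

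**Lemma A.2.** *$V$ is continuous on $[a,2]$. With $\Lambda=\log(8/\Delta)$, for $\alpha<2$,*
$$|V_{\alpha r}|\le C\Delta\Lambda^C\ \text{ for all }r,\qquad |\partial_\alpha^kV|\le C\Lambda^C\Delta^{1-k}\quad(k=1,2).$$

*Proof.* By dominated convergence, $I$ is continuous on $[a,2)$ and $I_{\eta\eta}$ is continuous on $[a,2]$. They are positive definite there, because the functions $\partial_r\Phi$ are linearly independent.

If $m$ of the indices $r,s$ equal $\alpha$ and $k+m\ge1$, Lemma A.1 gives
$$|\partial_\alpha^kI_{rs}|\le C\Lambda^C\Delta^{1-k-m}.\tag{A.1}$$
For small $\Delta$, integrating over $|x|\ge\Lambda$ and using (b) and (c) gives $I_{\alpha\alpha}\ge c/(\Delta\Lambda^2)$. By block inversion,
$$V=\mathrm{diag}(I_{\eta\eta}^{-1},0)+\frac{\beta\beta'}{I_{\alpha\alpha}-I_{\alpha\eta}I_{\eta\eta}^{-1}I_{\eta\alpha}},\qquad \beta=(-I_{\eta\eta}^{-1}I_{\eta\alpha},\,1).\tag{A.2}$$
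This gives the bound on $V_{\alpha r}$ and the continuity at 2.

Let $\mathbf e=(1,\dots,1,1/\Delta)'$. Entrywise and up to powers of $\Lambda$, we have $|\partial_\alpha^kI|\lesssim\Delta^{1-k}\mathbf e\mathbf e'$ for $k\ge1$, $|V|\mathbf e\lesssim1$ and $\mathbf e'|V|\mathbf e\lesssim1/\Delta$. Now use $\dot V=-V\dot IV$ and $\ddot V=2V\dot IV\dot IV-V\ddot IV$. $\square$

We record some further consequences of Lemma A.1. We have $\max_j\lambda(X_j)\prec1$ and
$$c\le q\le1/\rho,\qquad f(\cdot\,;\alpha)\le C\omega/q,\qquad |f(\cdot\,;\alpha)-f(\cdot\,;\alpha_*)|\le C\omega\lambda/n.\tag{A.3}$$
Hence $P(\lambda^Cq^m)\le C\rho^{1-m}$ for $m\ge1$. Since $\sqrt\rho\,q\le\sqrt n$, Bernstein's inequality, after truncation at $|x|\le n^C$, gives
$$\mathbb G_nF\prec1\ \text{ if }|F|\le(\lambda\log n)^C(1+\sqrt\rho\,q),\qquad \mathbb P_nq^m\prec\rho^{1-m}\quad(m\ge1).\tag{A.4}$$

### A.2 Rates of convergence

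Fix $K$. For $A$ large, outside an event of probability $O(n^{-K})$, all $|X_j|\le n^A$ and no $d+1$ observations lie within $n^{-A}$ of one hyperplane. To see the second claim, suppose such points have norms at most $n^{A_1}$. The volume of their simplex shows that one of them is within $Cn^{A_1-A/d}$ of the affine hull of the preceding ones. This has the required small probability, because one-dimensional projections of $X_j$ have bounded densities.

On the good event the likelihood at $(\eta_0,a)$ is at least $n^{-Cn}$. On the other hand,
$$f(x;\theta)\le C(\det\Sigma)^{-1}\langle\Sigma^{-1}(x-\mu)\rangle^{-d-a}.$$
If $\sigma$ is the least eigenvalue of $\Sigma$, the likelihood is therefore at most $(C\sigma^{-d})^d(n^C\sigma^a)^{n-d}$. So the maximization may be restricted to $\sigma\ge n^{-C}$. By the displayed bound it may then be restricted to $\|\Sigma\|\le n^C$, and then to $|\mu|\le n^C$. The same argument for points in general position shows that a maximizer exists almost surely.

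We now use the bracketing argument of Wong and Shen (1995). Let $\mathfrak h(\theta)=\|\sqrt{f(\cdot\,;\theta)}-\sqrt{f(\cdot\,;\theta_0)}\|_2$. Cover the restricted parameter set by $n^C$ compact cells, on each of which $f$ varies by at most $n^{-dA-2}$ in supremum norm.

In a given cell let $\theta'$ maximize $\mathfrak h$, and put $U=(f(\cdot\,;\theta')+n^{-dA-2})1_{\{|x|\le n^A\}}$. If $\hat\theta$ is in the cell, then $\prod_jU(X_j)/f(X_j;\theta_0)\ge1$. By Markov's inequality for the square root, this has probability at most $(1-\mathfrak h(\theta')^2/2+C/n)^n$. A union bound gives $\mathfrak h(\hat\theta)\prec n^{-1/2}$.

Consequently $\sup_t|\Phi(t;\hat\theta)-\Phi(t;\theta_0)|\prec n^{-1/2}$. The moduli on $|t|=1$ and $|t|=2$, and then the phases on $|t|\le1$, give $|\hat\theta-\theta_0|\prec n^{-1/2}$.

The finer rate for $\hat\alpha$ needs proof only when $\alpha\ge(\alpha_1+2)/2$. Let $p(\theta)=P_\theta(|X|>\log n)$. For $\eta$ near $\eta_0$ and $\alpha'\ge\alpha_1$, Lemma A.1 gives
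$$p(\theta_0)\le C\rho,\qquad |\nabla_\eta p(\eta,\alpha)|\le C\rho,\qquad -\partial_\alpha p(\eta,\alpha')\ge c(\log n)^{-2}.$$
Since $|\sqrt{p(\hat\theta)}-\sqrt{p(\theta_0)}|\le\mathfrak h(\hat\theta)$, we obtain $|\hat\alpha-\alpha|\prec\sqrt{\rho/n}$. The same bound holds for $|\hat\alpha-\alpha_*|$. In particular,
$$n\rho\,1_{\{2-\hat\alpha<\rho/2\}}\prec1,\qquad \rho\prec2-\hat\alpha+1/n\prec\rho.\tag{A.5}$$

### A.3 The effect of one observation

We treat $j=1$; the other indices are identical. Let $\hat\theta'$ be the MLE after $X_1$ is replaced by $X_1'$, and let $\mathcal C$ be the triangle with vertices $\theta_*,\hat\theta,\hat\theta'$.

**Lemma A.3.** *Uniformly in $j\ge2$ and $\theta\in\mathcal C$,*
$$q(X_j)\prec\omega(X_j)/f(X_j;\theta)\prec q(X_j),$$
*and each derivative of $\ell(X_j;\theta)$ in which $\alpha$ occurs $m$ times is $\prec q(X_j)^m$. The same holds for $X_1$ on the segment $[\theta_*,\hat\theta]$ and for $X_1'$ on $[\theta_*,\hat\theta']$.*

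*Proof.* Let $x$ be one of these observations and $\theta=(\eta,\alpha')\in\mathcal C$. With high probability,
$$f(x;\theta)+n^{-2}\omega(x)\asymp\varphi(x)+(2-\alpha'+n^{-2})\,\omega(x).\tag{A.6}$$
Indeed, with $y$ as in Lemma A.1(d), we have $\omega_{\alpha'}(y)\asymp\omega(x)$. If $|x|\le\log n$, then $\varphi(y)\asymp\varphi(x)$. Otherwise both $\varphi(x)$ and $\varphi(y)$ are $o(n^{-2}\omega(x))$.

We claim that $f(X_j;\hat\theta)\ge c\,\omega(X_j)/n$ for all $j$. If $2-\hat\alpha\ge1/n$, this follows from Lemma A.1(b). Otherwise, optimality and Lemma A.1(c) give
$$0\le\sum_j\partial_\alpha\ell(X_j;\hat\theta)\le Cn-c\sum_j\omega(X_j)/f(X_j;\hat\theta),$$
which proves the claim. The same lower bound holds at $\theta_*$, and at $\hat\theta'$ for the modified sample.

The right side of (A.6) is affine in $\alpha'$, so the lower bound extends to the relevant convex hulls. There $f(x;\theta)\asymp\varphi(x)+(2-\alpha'+1/n)\omega(x)$. Now use (A.5) and Lemma A.1(d). $\square$

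Put $\varepsilon_\alpha=\sqrt\rho$, $\varepsilon_r=1$ for $r\ne\alpha$, and $W=\mathrm{diag}(\varepsilon_r)$. Write $\hat\theta=\theta_*+Wu/\sqrt n$, so that $u\prec1$. Define
$$\ell_{rs\cdots}(x)=\varepsilon_r\varepsilon_s\cdots\partial_r\partial_s\cdots\ell(x;\theta_*),\qquad \xi_{rs\cdots}=\mathbb G_n\ell_{rs\cdots}.$$
If $m$ of the indices equal $\alpha$, then $|\ell_{rs\cdots}|\le(\lambda\log n)^C(\sqrt\rho\,q)^m$. By (A.3) and the information identities at $\theta_*$,
$$\varepsilon_rP\ell_r\prec n^{-1},\qquad P\ell_{rs}+\varepsilon_r\varepsilon_sI_{rs}(\alpha_*)\prec(n\varepsilon_r\varepsilon_s)^{-1}.\tag{A.7}$$

**Lemma A.4.** $\delta_1u_r\prec\varepsilon_rq_1/\sqrt n$.

*Proof.* Let $J(\theta)=-n^{-1}\sum_{j\ge2}W\nabla^2\ell(X_j;\theta)W$. We first show that, uniformly on $\mathcal C$, it is positive definite with high probability and $\|J^{-1}\|\prec1$.

By Lemma A.3, (A.4) and (A.7),
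$$J-WI(\alpha_*)W\prec(n\rho)^{-1/2},\qquad J_{\eta\eta}-I_{\eta\eta}(\alpha_*)\prec n^{-1/2},\qquad J_{\eta\alpha}\prec\sqrt\rho.$$
If $\rho\ge n^{-1/2}$, the first bound and Lemma A.2 suffice.

If $\rho<n^{-1/2}$, the other two bounds reduce the task to a lower bound on
$$J_{\alpha\alpha}=\frac\rho n\sum_{j\ge2}\{\partial_\alpha\ell(X_j;\theta)\}^2-\frac\rho n\sum_{j\ge2}\frac{\partial_\alpha^2f}{f}(X_j;\theta).$$
The second term is $\prec\rho\,\mathbb P_nq\prec\rho$. Let $y_n\asymp\sqrt{\log n}$ be the radius at which $\varphi=\rho(\log n)^3$. The shell $y_n\le|x|\le y_n+1$ has probability at least $c\rho(\log n)^{5/2}$. With high probability it therefore contains at least $n\rho$ of the points $X_2,\dots,X_n$. At these points $1/\rho\prec q\prec|\partial_\alpha\ell|$, by Lemmas A.1(c) and A.3. So the reciprocal of the first term is $\prec1$, as required.

Let $\bar J$ be the average of $J$ on $[\hat\theta,\hat\theta']$, and let $\gamma=\delta_1u$. The two optimality conditions hold coordinatewise, with equality in the $\eta$-coordinates. Subtract them, and bound the scores of $X_1$ at $\hat\theta$ and of $X_1'$ at $\hat\theta'$ by Lemma A.3. This gives
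$$\gamma_r(\bar J\gamma)_r\le|\gamma_r|\,O_\prec(\varepsilon_rq_1/\sqrt n).$$
Summing over $r$ gives $\gamma\prec q_1/\sqrt n$. The inequality for $r=\alpha$, together with $\bar J_{\alpha\eta}\prec\sqrt\rho$, then gives $\gamma_\alpha\prec\sqrt\rho\,q_1/\sqrt n$. $\square$

### A.4 The expansion

Let $\mathcal O(x;y)$ be the class of statistics $A$ with $A\prec x$ and $\delta_jA\prec yq_j$ uniformly in $j$. Define
$$\mathcal B=\mathcal O(1;n^{-1/2}),\qquad \mathcal T=\mathcal O(1;\sqrt{\rho/n}),\qquad \mathcal N=\mathcal O(n^{-1/2};n^{-3/2}).$$
Both $\mathcal B$ and $\mathcal T$ are closed under sums and products, and contain all constants $\prec1$. Since $1/n\le\rho\le2$,
$$\sqrt\rho\,\mathcal B\subset\mathcal T\subset\mathcal B,\qquad \sqrt n\,\mathcal N\subset\mathcal T,\qquad n^{-1}\mathcal B\subset n^{-1}\rho^{-1/2}\mathcal T\subset\mathcal N.\tag{A.8}$$
By Lemma A.4, all $u_r\in\mathcal B$ and $u_\alpha\in\mathcal T$. If no index equals $\alpha$, then $\xi_{rs\cdots}\in\mathcal B$ and $P\ell_{rs\cdots}\prec1$. If $m\ge1$ indices equal $\alpha$, then (A.3) and (A.4) give
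$$\xi_{rs\cdots}\in\rho^{(1-m)/2}\mathcal T,\qquad P\ell_{rs\cdots}\prec\rho^{1-m/2}.\tag{A.9}$$

Expand $E_r=\sqrt n\,\varepsilon_r^2\,\mathbb P_n\partial_r\ell(\cdot\,;\hat\theta)$ to second order in $u$. With $M=W^2I(\alpha_*)$, the result is
$$MWu=W(\xi_r)_r+n^{-1/2}H(u)+N,\tag{A.10}$$
where
$$H_r(u)=\sum_s\varepsilon_r\xi_{rs}u_s+\tfrac12\sum_{s,v}b_{rsv}u_su_v,\qquad b_{rsv}=\varepsilon_rP\ell_{rsv}.$$
The term $N_r$ has four parts. We check that each lies in $\mathcal N$.

*(i) Bias.* The terms $\sqrt n\,\varepsilon_rP\ell_r$ and $\varepsilon_r(P\ell_{rs}+\varepsilon_r\varepsilon_sI_{rs})u_s$ lie in $\mathcal N$ by (A.7) and (A.8).

*(ii) The terms $n^{-1}\varepsilon_r\xi_{rsv}u_su_v$.* By (A.9), these lie in $n^{-1}\rho^{-1/2}\mathcal T$ if $s=v=\alpha$, and in $n^{-1}\mathcal B$ otherwise.

*(iii) The Taylor remainder.* Put $k=1+\sqrt\rho\,q$. Then $k^3\le Cq/\sqrt\rho$ and $\mathbb P_nk^2\prec1$. By Lemma A.3, the remainder of $\varepsilon_r^2\partial_r\ell$ at one observation is $\prec n^{-3/2}k^3$. Its $u_s$-derivative is $\prec n^{-3/2}k^2$ for $s\ne\alpha$, and $\prec n^{-3/2}k^3$ for $s=\alpha$. Hence its contribution to $N_r$ is $\prec n^{-1}\rho^{-1/2}\le n^{-1/2}$. Under $\delta_j$, this contribution changes by
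$$O_\prec\big(n^{-2}\rho^{-1/2}q_j+n^{-1}|\delta_ju_\eta|+n^{-1}\rho^{-1/2}|\delta_ju_\alpha|\big)=O_\prec(n^{-3/2}q_j).$$

*(iv) $E_r$ itself.* With high probability it vanishes unless $r=\alpha$ and $\hat\alpha=2$. By Lemmas A.3 and A.4, $E_\alpha\prec\sqrt n\,\rho$ and $\delta_jE_\alpha\prec\rho q_j/\sqrt n$. By (A.5), $\rho\prec1/n$ on the event that either of the two estimates of $\alpha$ equals 2.

It remains to solve (A.10). By Lemma A.2, $M^{-1}=V(\alpha_*)W^{-2}\prec1$, and $(M^{-1})_{\alpha s}\prec\rho$ for $s\ne\alpha$. By (A.9), $b_{rsv}\prec1$. Moreover $b_{rsv}\prec\sqrt\rho$ if $\alpha$ occurs among $r,s,v$ and $(s,v)\ne(\alpha,\alpha)$. Thus (A.8) and (A.9) give $H_r(u)\in\mathcal B$ and $H_\alpha(u)\in\mathcal T$.

Let $u^\circ=W^{-1}l$. Since $l=M^{-1}W(\xi_r)_r$, equation (A.10) yields
$$u_r-u_r^\circ\in n^{-1/2}\mathcal B\quad(r\ne\alpha),\qquad u_\alpha-u_\alpha^\circ\in(n\rho)^{-1/2}\mathcal T.$$
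Next,
$$H_r(u)-H_r(u^\circ)=\sum_s\Big\{\varepsilon_r\xi_{rs}+\tfrac12\sum_vb_{rsv}(u_v+u_v^\circ)\Big\}(u_s-u_s^\circ).$$
The expression in braces lies in $\mathcal B$, and in $\mathcal T$ when $s=\alpha$. By (A.8), $n^{-1/2}\{H(u)-H(u^\circ)\}\in\mathcal N$. The constant $\sqrt n(\theta_*-\theta_0)$ also lies in $\mathcal N$.

The theorem follows with $\zeta=(u^\circ,(\varepsilon_r\xi_{rs}))$ and $Q(\zeta)=M^{-1}H(u^\circ)$. The bounds on $z$ follow from Lemmas A.1 and A.2 and $\rho q\le1$. $\square$

## B. Proofs of Section 2.2

### B.1 The limit distribution

Let $\mathcal H$ be the real Hilbert space of $F\in L^2(w)$ with $F(-t)=\overline{F(t)}$. Put $e_x(t)=e^{it'x}$, $\Phi_r=\partial_r\Phi$ and
$$g_\alpha(x)=e_x-\Phi-\nabla\Phi'V(\alpha)s_\alpha(x).$$
This function and its $x$-derivatives are continuous in $(x,\alpha)\in\mathbf R^d\times[a,2]$. Since $E_\alpha[e_Xs_\alpha(X)]=\nabla\Phi$, its covariance operator under $P_\alpha$ is
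$$\Gamma_\alpha=\int e_x\otimes e_x\,f(x;\alpha)\,dx-\Phi\otimes\Phi-\sum_{r,s}V_{rs}\Phi_r\otimes\Phi_s.\tag{B.1}$$
Everything here except $V$ is smooth on $[a,2]$ in the trace norm $\|\cdot\|_1$. Hence $\Gamma_\alpha$ is continuous in that norm, and
$$\|\partial_\alpha^k\Gamma_\alpha\|_1\le C\Lambda^C\Delta^{1-k}\qquad(k=1,2).\tag{B.2}$$

**Lemma B.1.** *Fix $N$. For each $\alpha\in[a,2]$ one can choose $\chi_1,\dots,\chi_N$ from a fixed finite set of smooth functions supported inside $B$, with the following property. If $v_k=\int\chi_k\,\partial_{x_1}g_\alpha\,dx$ and $X$ is uniform on $B$, the covariance matrix of $(\langle g_\alpha(X),v_k\rangle)_{k\le N}$ is at least $c\,\mathrm{Id}$. In particular, the $N$-th eigenvalue of $\Gamma_\alpha$ is bounded away from zero on $[a,2]$.*

*Proof.* The map $\chi\mapsto\int\chi\,\partial_{x_1}g_\alpha$ differs by a map of finite rank from the injective map $\chi\mapsto it_1\int\chi(x)e^{it'x}dx$. So we can choose the $v_k$ linearly independent.

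Suppose $v$ is in their span and $\langle g_\alpha(x),v\rangle$ is constant on $B$. Then $\langle\partial_{x_1}g_\alpha,v\rangle=0$ on $B$, so $\langle v,v\rangle=0$. The covariance matrix is therefore nonsingular. Continuity in $\alpha$ and compactness give the uniform statement. The last assertion follows because $f\ge c$ on $B$. $\square$

The squared norm of a centered Gaussian vector with covariance $\Gamma$ has characteristic function $\det(1-2i\tau\Gamma)^{-1/2}$. Its logarithmic derivative in a direction $A$ is $i\tau\,\mathrm{tr}\{(1-2i\tau\Gamma)^{-1}A\}$, which is at most $|\tau|\|A\|_1$ in modulus. For $\Gamma=\Gamma_\alpha$, Lemma B.1 shows that this characteristic function decays faster than any power of $\tau$, uniformly in $\alpha$. Thus $G_\alpha$ has a bounded, jointly continuous density.

Put $S=\mathbb G_ng_{\alpha_*}$. By Lemmas A.1 and A.2, both $|V(\alpha_*)s_{\alpha_*}(x)|$ and $\sup_t|g_{\alpha_*}(x)(t)|$ are at most $(\lambda\log n)^C$. By (A.3) and (B.2), $\|\mathrm{Cov}\,S-\Gamma_\alpha\|_1\prec1/n$. So if $S^G$ is centered Gaussian with the covariance of $S$, then
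$$\sup_\tau\Big|Ee^{i\tau\|S^G\|^2}-\int e^{i\tau x}dG_\alpha(x)\Big|\prec1/n.\tag{B.3}$$

### B.2 Proof of Theorem 2.2

Near $\theta_0$, the $\theta$-derivatives of $\Phi$ are bounded uniformly in $t$. In B.2 and B.3 we evaluate them at $\theta_*$. Theorem 2.1 gives, uniformly in $t$,
$$\hat Z_n=S-n^{-1/2}\big\{\nabla\Phi'Q(\zeta)+\tfrac12l'\nabla^2\Phi\,l\big\}-\nabla\Phi'R+O_\prec(1/n).\tag{B.4}$$
So it suffices to consider $S=\mathbb G_ne_x-\nabla\Phi'l$. Its covariance function converges by (A.3) and Lemma A.2. Lyapunov's theorem gives convergence of the finite-dimensional distributions.

The term $\nabla\Phi'l$ is tight, because $l$ has bounded covariance. For the other term, fix $0<\gamma<a/2$. Then
$$|e_x(t)-e_x(s)|\le2|t-s|^\gamma|x|^\gamma,\qquad \sup_\alpha E_\alpha|X|^{2\gamma}<\infty.$$
On a compact set, the increments with $|t-s|\le\delta$ thus have polynomial bracketing numbers and an envelope of $L^2$ norm $O(\delta^\gamma)$, uniformly in $\alpha$. The expected supremum of $|\mathbb G_n|$ over a class is at most a constant times its bracketing entropy integral up to the norm of the envelope (van der Vaart (1998), Corollary 19.35). This tends to zero with $\delta$, which proves tightness. $\square$

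### B.3 Proof of Theorem 2.3

Let $Y=(S,\tilde S,l,\zeta)=\mathbb G_ny$, where $\tilde S(t)=(1+|t|^{\bar\alpha})S(t)$. It takes values in a Hilbert space. We have $y=(y_1,z)$ with $\|y_1\|\le(\lambda\log n)^C$. By Rosenthal's inequality and (A.3), every moment of $\|Y\|$ is $\prec1$, and the same holds for partial sums.

A *polynomial* means a sum of bounded multilinear forms, of degree bounded independently of $n$. Its norm $\|p\|$ is the sum of the norms of these forms.

For an even vector function $m(t)$ with $|m(t)|\le C(1+|t|^{\bar\alpha})$,
$$\det\hat\Sigma\;w(\hat\Sigma t)=w(t)\{1+n^{-1/2}l'm(t)\}+O_\prec(1/n)\,w(t)^{1/2}.$$
The norm of $S$ in $L^2(w^{1/2})$ is $\prec1$, by the bounded differences inequality for $\mathbb G_ne_x$ and by (A.4) for $l$. So (1.1) and (B.4) give
$$D_n=\|S\|^2+n^{-1/2}\Pi(Y)-2\langle S,\nabla\Phi'R\rangle+O_\prec(1/n),\tag{B.5}$$
where
$$\Pi(Y)=\langle S,(l'm)S\rangle-2\langle S,\nabla\Phi'Q(\zeta)\rangle-\langle S,l'\nabla^2\Phi\,l\rangle.$$

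We may replace $R$ by $R1_{\{|R|\le1\}}$. Let $\mathcal F$ be generated by the variables $X_j1_{\{X_j\notin B\}}$, and put $\bar R=E[R\mid\mathcal F]$. Then
$$\bar R\prec n^{-1/2},\qquad E|\delta_j\bar R|\prec n^{-3/2},\qquad R-\bar R\prec1/n.\tag{B.6}$$
The first two bounds follow from Theorem 2.1, Jensen's inequality and $Eq_j\le C$.

For the third, reveal $X_1,\dots,X_n$ successively, given $\mathcal F$. The $j$-th martingale difference vanishes unless $X_j\in B$. In that case it is a conditional average of $\delta_jR$ with $X_j'\in B$, where $q_j\le C$. So the differences are bounded and $\prec n^{-3/2}$. Truncate them at $(\log n)^Cn^{-3/2}$ and recenter. This changes their sum by $O(n^{-K})$ in $L^1$, with $K$ as large as we wish. Azuma's inequality now gives the third bound.

By (B.5), (B.6) and the boundedness of the density of $G_\alpha$, Theorem 2.3 follows from the next proposition.

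**Proposition B.2.** *Let $\Pi$ be any nonrandom real odd polynomial, of degree at most two in $\zeta$, with $\|\Pi\|\prec1$. Then*
$$T=\|S\|^2+n^{-1/2}\Pi(Y)-2\langle S,\nabla\Phi'\bar R\rangle$$
*satisfies $\sup_x|P_\alpha(T\le x)-G_\alpha(x)|\prec1/n$.*

We first prove a decay estimate. Its main tool is integration by parts in the smooth part of the sample, as in Bally and Caramellino (2016). Let $f^\circ$ be the density of $X_1$ given $X_1\in B$.

**Lemma B.3.** *Let $cn\le m\le n$ and $A\ge1$. Let $s_0\in\mathcal H$ and the polynomials $p_1$ (real) and $p_2$ have norms at most $A$. Suppose that $Y^\circ=(S^\circ,\dots)$ satisfies one of the following:*

(i) *$Y^\circ=n^{-1/2}\sum_{j\le m}\{y(X_j)-Ey(X_j)\}$, with $X_j$ i.i.d. of density $f^\circ$.*

(ii) *$Y^\circ$ is centered Gaussian with covariance $(m/n)\mathrm{Cov}\,Y$, and $p_1=0$.*

*Put $T^\circ=\|s_0+S^\circ\|^2+n^{-1/2}p_1(Y^\circ)$. Then for every integer $K\ge1$ and $|\tau|\le n$,*
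$$|E\,p_2(Y^\circ)e^{i\tau T^\circ}|\le(A\log n)^C(1+|\tau|)^{-K}.$$

*Proof.* We may assume $|\tau|\ge1$.

(i) Take $\chi_k,v_k$ from Lemma B.1 at $\alpha_*$, with $N=8K$. Define
$$\mathcal D_k=\frac1{\sqrt n}\sum_j\frac{\chi_k}{f^\circ}(X_j)\frac{\partial}{\partial X_{j1}},\qquad \nu_k=\frac1{\sqrt n}\sum_j\frac{\partial_{x_1}\chi_k}{f^\circ}(X_j).$$
Then $E\mathcal D_kF=-E\nu_kF$ for smooth $F$.

Call a variable *tame* if each moment of it, and of each of its iterated $\mathcal D$-derivatives, is bounded by a power of $A\log n$. The centered sums $Y^\circ$ and $\nu_k$ are tame, and so are the polynomials in them that occur below. Put $U_k=\mathcal D_kT^\circ$. Since $\mathcal D_kS^\circ$ is an average with mean $(m/n)v_k$,
$$U_k=2(m/n)\langle s_0+S^\circ,v_k\rangle+n^{-1/2}\cdot(\text{a tame variable}).$$

We have $f^\circ\ge c$ and $\|g_{\alpha_*}\|\le C$ on $B$. By Lemma B.1, the characteristic function of $(\langle S^\circ,v_k\rangle)_k$ is therefore at most $e^{-c|t|^2}$ in modulus for $|t|\le c\sqrt n$. Esseen's (1966) inequality states that every random vector $\Xi$ in $\mathbf R^N$ satisfies
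$$\sup_xP(|\Xi-x|\le r)\le C_Nr^N\int_{|t|\le1/r}|Ee^{it'\Xi}|\,dt.$$
Take $r=|\tau|^{-1/4}\ge n^{-1/4}$. Using Markov's inequality for the tame error, we get $P(|U|\le2r)\le(A\log n)^Cr^N$.

Let $\vartheta$ be smooth, equal to 0 on the unit ball and to 1 outside the ball of radius 2. By the Cauchy–Schwarz inequality, replacing $p_2$ by $p_2\vartheta(U/r)$ costs at most $(A\log n)^C|\tau|^{-K}$. If a smooth $F$ vanishes where $|U|\le r$, then
$$E\,e^{i\tau T^\circ}F=-\frac1{i\tau}E\,e^{i\tau T^\circ}\sum_k(\mathcal D_k+\nu_k)\frac{U_kF}{|U|^2}.$$
Apply this $2K$ times, starting with $F=p_2\vartheta(U/r)$. Each application introduces tame factors and at most a factor $r^{-2}$. The result is at most $(A\log n)^C(|\tau|r^2)^{-2K}=(A\log n)^C|\tau|^{-K}$.

(ii) Let $\gamma_1,\dots,\gamma_{2K}$ be the leading standardized principal components of $S^\circ$. Their variances $\sigma_k^2$ before standardization are at least $c$, by Section B.1. Condition on the part of $Y^\circ$ independent of them. Then $T^\circ$ is a constant plus $\sum_k(\sigma_k\gamma_k+b_k)^2$, and $p_2$ is a polynomial in the $\gamma_k$. The moments of its coefficients are bounded by powers of $A\log n$. Van der Corput's lemma gives $|E\gamma_k^je^{i\tau(\sigma_k\gamma_k+b_k)^2}|\le C|\tau|^{-1/2}$ uniformly in $b_k$, and the claim follows. $\square$

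*Proof of Proposition B.2.* Let $|\tau|\le n$. We combine Lindeberg's replacement method with the classical observation that the $n^{-1/2}$ term vanishes for even functions.

*Step 1: hybrid sums.* Let $Y_j=n^{-1/2}\{y(X_j)-Py\}$. A *hybrid sum* $U$ is obtained from $\sum_jY_j$ by omitting at most two summands and replacing any others by independent centered Gaussian vectors of the same covariance.

For a polynomial $p$, put $\Psi_p(y)=e^{i\tau\|s\|^2}p(y)$, where $s$ is the first component of $y$. For fixed $y_0$ and every $K$,
$$|E\Psi_p(y_0+U)|\le\|p\|\{(1+\|y_0\|)\log n\}^C(1+|\tau|)^{-K}.\tag{B.7}$$
Indeed, at least $n/3$ summands are of one kind. If they are Gaussian, condition on the others and use Lemma B.3(ii). Otherwise condition on the Gaussian summands and on $\mathcal F$, and use Lemma B.3(i). At least $cn$ of the retained observations lie in $B$, except with probability $e^{-cn}$. In both cases the conditioned part has all moments $\prec1$.

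*Step 2: odd functions.* If $p$ is odd and of degree at most two in $\zeta$, and $U$ omits at most one summand, then
$$|E\Psi_p(U)|\prec\|p\|\,n^{-1/2}(1+|\tau|)^{-K}.\tag{B.8}$$
The expectation is zero when all summands are Gaussian. Replace the others one at a time, using Taylor's formula with integral remainder of order three. Terms of order at most two cancel.

The third derivative of $\Psi_p$ in a direction $(y_1,z)/\sqrt n$ has the form $\Psi_{\tilde p}$. Since at most two derivatives can fall on $\zeta$,
$$\|\tilde p\|\le C\|p\|(1+|\tau|)^3n^{-3/2}\|y_1\|(\|y_1\|+|z|)^2.$$
We have $P(\lambda^C|z|^2)\prec1$ and $|z|/\sqrt n\le(\lambda\log n)^C$. The Gaussian counterpart of $y(X_j)$ has all moments $\prec1$. Apply (B.7) conditionally on the summand being replaced. Each replacement costs $O_\prec(\|p\|n^{-3/2}(1+|\tau|)^{-K})$, which proves (B.8).

*Step 3: the leading term.* Apply the same replacement to $\Psi_1=e^{i\tau\|s\|^2}$, now with remainder of order four. Only the component $y_1$ enters. By (B.7), each remainder is $\prec n^{-2}$. The third derivative of $\Psi_1$ in a fixed direction is $\Psi_p$ with $p$ odd, so by (B.8) each third-order term is also $\prec n^{-2}$. Together with (B.3),
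$$Ee^{i\tau\|S\|^2}-\int e^{i\tau x}dG_\alpha(x)\prec1/n.\tag{B.9}$$

*Step 4: the term with $\bar R$.* Fix a coordinate $r$ and put $F=e^{i\tau\|S\|^2}\langle S,\Phi_r\rangle$. Let $F^j$ be its value when $X_1,\dots,X_j$ are replaced by their copies. Telescoping and exchanging $X_j$ with $X_j'$ gives the covariance identity used by Chatterjee (2008):
$$E[F\bar R_r]=EF\cdot E\bar R_r+\tfrac12\sum_jE[(F^{j-1}-F^j)\,\delta_j\bar R_r].$$
By (B.8) and (B.6), the first term is $\prec n^{-1}(1+|\tau|)^{-1}$.

In the $j$-th summand, condition on $X_j$, $X_j'$, $\mathcal F$ and the copy of $\mathcal F$. This fixes $\delta_j\bar R_r$. Write $F^{j-1}-F^j$ as the integral of a first derivative along a segment of length $\prec n^{-1/2}$. By Lemma B.3(i), its conditional expectation is $\prec n^{-1/2}(1+|\tau|)^{-1}$. Since $E|\delta_j\bar R_r|\prec n^{-3/2}$, we obtain
$$\tau E[F\bar R_r]\prec1/n.\tag{B.10}$$

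*Step 5: conclusion.* With $T_1=T-\|S\|^2$,
$$e^{i\tau T}=e^{i\tau\|S\|^2}(1+i\tau T_1)-\tau^2\int_0^1(1-v)\,T_1^2\,e^{i\tau(\|S\|^2+vT_1)}dv.$$
The term linear in $T_1$ has expectation $\prec1/n$, by (B.8) and (B.10). Given $\mathcal F$, $\sqrt n\,T_1$ is a polynomial in $Y$ whose norm has all moments $\prec1$. So Lemma B.3(i), with $K=2$, shows that the last term also has expectation $\prec1/n$.

By (B.9), the difference $\epsilon(\tau)$ between the characteristic functions of $T$ and $G_\alpha$ is thus $\prec1/n$, uniformly in $|\tau|\le n$. First moments also give $\epsilon(\tau)\prec|\tau|$. By the smoothing inequality,
$$\sup_x|P_\alpha(T\le x)-G_\alpha(x)|\le\frac1\pi\int_{-n}^n\frac{|\epsilon(\tau)|}{|\tau|}d\tau+\frac{24\sup G_\alpha'}{\pi n}\prec\frac1n.\qquad\square$$

### B.4 Proof of Theorem 2.4

The expectation of a bounded statistic is too smooth in $\Delta$ to follow the singularity of $G_{2-\Delta}$ at $\Delta=0$. A similar obstruction governs the estimation of entropy; see Wu and Yang (2016). Put
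$$m(\Delta)=\int e^{-x/2}dG_{2-\Delta}(x)=\det(1+\Gamma_{2-\Delta})^{-1/2}.$$
In this subsection a dot denotes $d/d\Delta$.

**Lemma B.4.** *As $\Delta\downarrow0$, $m(\Delta)=m(0)+\Delta\psi(\Delta)+O(\Delta)$, where $\psi$ is continuously differentiable and $\Delta\dot\psi(\Delta)\sim-c_2(\log\Lambda)^2$ with $c_2>0$.*

*Proof.* Let $\tilde f=\varphi+\Delta h$, so that $\tilde f\asymp\varphi+\Delta\omega_2$. The derivatives of its location-scale family at $\eta_0$ are $\tilde f_r=a_r\varphi+\Delta h_r$. Here $a_r$ is the normal score, a polynomial of degree at most two, and $|h_r|\le C\omega_2$. Put $\tilde f_\alpha=-h$ and $\tilde I_{rs}=\int\tilde f_r\tilde f_s/\tilde f$.

Let $F=(\nabla_\eta f,\Delta\partial_\alpha f)$, and define $\tilde F$ likewise. By Lemma A.1,
$$|f-\tilde f|+|F-\tilde F|\le C\Delta^2\omega_\alpha\lambda^2,\qquad |F/f|+|\tilde F/\tilde f|\le C(\Lambda+\lambda).$$
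Hence, if $k$ of the indices equal $\alpha$,
$$I_{rs}-\tilde I_{rs}=O(\Delta^{2-k}\Lambda^2).\tag{B.11}$$

For $r,s\ne\alpha$ define
$$A=\Delta\tilde I_{\alpha\alpha},\qquad A_r=-\tilde I_{\alpha r},\qquad A_{rs}=\{\tilde I_{rs}-I_{rs}(2)\}/\Delta.$$
With $d\nu=\Delta\varphi\tilde f^{-2}dx$, direct differentiation gives
$$\Delta\dot A=\int h^2d\nu,\qquad \Delta\dot A_r=\int h(h_r-a_rh)\,d\nu,\qquad \Delta\dot A_{rs}=\int(h_r-a_rh)(h_s-a_sh)\,d\nu.$$

The region $|x|\le x_0$ contributes $O(\Delta)$. Outside it, $h^2d\nu=h\,\varpi(1-\varpi)\,dx$, where $\varpi=\Delta h/\tilde f$. Let $x_*=2\sqrt\Lambda$ and fix $\delta\in(0,1)$. For $x_0\le|x|\le(1-\delta)x_*$ we have $\varpi\le C\Delta^\delta$. For $|x|\ge(1+\delta)x_*$ we use $1-\varpi\le\varphi/(\Delta h)$. So both regions contribute $O(\Delta^\delta\Lambda^C)$, even with polynomial weights.

Between them, $\varpi$ increases from $o(1)$ to $1-o(1)$, with radial derivative $\varpi(1-\varpi)\{|x|/2+O(1/|x|)\}$. Integrating in polar coordinates and letting $\delta\downarrow0$, we get
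$$\int|x|^kh^2d\nu\sim c_1x_*^{k-4}\qquad(k\ge0),$$
with $c_1>0$. Consequently
$$\Delta\dot A\sim\frac{c_1}{16\Lambda^2},\qquad \Delta\dot A_r=-\frac{\gamma_r+o(1)}\Lambda,\qquad \Delta\dot A_{rs}=O(1).$$
Here $\gamma_r$ is $c_1/4$ times the mean of the quadratic part of $a_r$ over the unit sphere. The score for $\Sigma_{11}$ is $x_1^2/2-1$, so $(\gamma_r)\ne0$.

By dominated convergence $A(0+)=0$. Integration now gives
$$A\sim\frac{c_1}{16\Lambda},\qquad A_r=(\gamma_r+o(1))\log\Lambda,\qquad A_{rs}=O(\Lambda).$$
For $d=1$, the first two relations are those of Nagaev and Shkol'nik (1988) and Matsui (2005).

Let $J=I_{\eta\eta}(2)^{-1}$ and $\tilde\beta=(J(A_r)_r,1)$. By (A.2) and (B.11),
$$V(\alpha)-V(2)=\Delta\tilde V+O(\Delta^2\Lambda^C),\qquad \tilde V=-\mathrm{diag}\big(J(A_{rs})J,0\big)+\tilde\beta\tilde\beta'/A.$$
Insert this into (B.1) and expand the determinant to first order. We obtain the stated form of $m$, with $\psi=\mathrm{tr}(\Omega\tilde V)$ and
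$$\Omega_{rs}=\tfrac12m(0)\langle(1+\Gamma_2)^{-1}\Phi_r,\Phi_s\rangle,$$
where the $\Phi_r$ are taken at $\alpha=2$. The matrix $\Omega$ is positive definite. Finally,
$$\Delta\dot\psi=O(\log\Lambda)-\tilde\beta'\Omega\tilde\beta\;\Delta\dot A/A^2\sim-c_2(\log\Lambda)^2.\qquad\square$$

We now prove the theorem. Let $L=\log n$, let $\epsilon_n$ be the supremum in its statement, and put $F=e^{-\max(T_n,0)/2}$. Then $|E_{2-\Delta}F-m(\Delta)|\le\epsilon_n$ for $0\le\Delta\le L^4/n$.

For complex $\Delta$, let $v=\Delta h+\tfrac12\Delta^2\partial_\alpha^2f(\cdot\,;2)$, and define the polynomial
$$p(\Delta)=\int F(x_1,\dots,x_n)\prod_j(\varphi+v)(x_j)\,dx_1\cdots dx_n.$$
For real $\Delta\in[0,L^4/n]$, Lemma A.1(a) gives $\int|f-\varphi-v|\le C\Delta^3$. Hence
$$|p(\Delta)-m(\Delta)|\le\epsilon_n+CL^{12}/n^2.\tag{B.12}$$

For complex $|\Delta|\le2L^4/n$, we have $\int v=0$ and
$$|\varphi+v|\le\varphi+\mathrm{Re}\,v+\min\{|v|^2/(2\varphi),\,2|v|\}.$$
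Use the first alternative on $|x|\le\sqrt L$, where $1/\varphi\le Cn^{1/4}$. Use the second on $|x|>\sqrt L$, where $\int|v|\le C|\Delta|/L$. This gives $\int|\varphi+v|\le1+C_0|\Delta|/L$ for a constant $C_0$. Therefore
$$|p(\Delta)|\le\exp(C_0n|\Delta|/L)\qquad(|\Delta|\le2L^4/n).\tag{B.13}$$

Take a smooth nonzero $\chi\ge0$ supported in $[3C_0+3,3C_0+4]$. Let $\Theta(y)=\int\chi(u)\cos(uy)\,du$, a Schwartz function. Define
$$\mathcal L(p)=\int_{-L^2}^{L^2}p(y^2/n)\,e^{-2C_0y^2/L}\,\Theta(y)\,dy.$$
By evenness we may replace $\cos(uy)$ by $e^{iuy}$. For $y=y_1+iy_2$ with $|y_1|\le L^2$ and $0\le y_2\le L$, and $u$ in the support of $\chi$, (B.13) gives
$$|p(y^2/n)\,e^{-2C_0y^2/L+iuy}|\le\exp(-C_0y_1^2/L-3y_2).$$
Moving the contour to the other three sides of this rectangle shows that $\mathcal L(p)=O(n^{-2})$. The functions $1$ and $\Delta$ also satisfy (B.13), so the same bound holds for them. By (B.12),
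$$|\mathcal L(m)|\le C\epsilon_n+CL^{12}/n^2.\tag{B.14}$$

On the other hand, Lemma B.4 and the bounds on $\mathcal L(1)$ and $\mathcal L(\Delta)$ give
$$n\mathcal L(m)=\int_{-L^2}^{L^2}y^2\{\psi(y^2/n)-\psi(1/n)\}\,e^{-2C_0y^2/L}\,\Theta(y)\,dy+O(1).$$
After division by $(\log L)^2$, the expression in braces tends to $-c_2\log y^2$ and is bounded by $C(1+|\log y^2|)^3$. Away from the origin, the Fourier transform of $y^2\log y^2$ is $4\pi|u|^{-3}$. By dominated convergence,
$$\frac{n\mathcal L(m)}{(\log L)^2}\longrightarrow-4\pi c_2\int\chi(u)u^{-3}du\ne0.$$
Comparison with (B.14) gives $\epsilon_n\ge c(\log L)^2/n$. $\square$

## C. Proof of Theorem 3.1

The law $G_\alpha$ is that of a series of independent $\chi_1^2$ variables with summable positive coefficients. The sum of the first three terms has a bounded continuous density, positive on $(0,\infty)$. The remaining sum has 0 in its support. Hence $G_\alpha'>0$ on $(0,\infty)$. It follows that $c_\xi$ is continuous on $[a,2]$, and that $G_\alpha'\ge c$ in a neighborhood of $c_\xi(\alpha)$ of fixed size.

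Fourier inversion, Lemma B.1, (B.2) and the implicit function theorem now give
$$|c_\xi'(\alpha)|\le C\Lambda^C,\qquad |c_\xi''(\alpha)|\le C\Lambda^C/\Delta.$$
We claim that
$$c_\xi(\hat\alpha)=c_\xi(\alpha)+n^{-1/2}c_\xi'(\alpha_*)\,l_\alpha+O_\prec(1/n).\tag{C.1}$$
We have $c_\xi(\alpha_*)-c_\xi(\alpha)\prec1/n$ and $\hat\alpha-\alpha_*=n^{-1/2}l_\alpha+O_\prec(1/n)$. It remains to bound the first-order Taylor remainder at $\alpha_*$. If $2-\hat\alpha\ge\rho/2$, it is $\prec\rho^{-1}(\hat\alpha-\alpha_*)^2\prec1/n$. Otherwise it is $\prec\rho$ by the bound on $c_\xi'$, and $\rho\prec1/n$ on that event by (A.5). This proves (C.1).

By (B.5), (B.6) and (C.1),
$$D_n-c_\xi(\hat\alpha)+c_\xi(\alpha)=T+O_\prec(1/n),$$
where $T$ is as in Proposition B.2 with the odd polynomial $\Pi(Y)-c_\xi'(\alpha_*)l_\alpha$. This proves the assertion for $c_\xi(\hat\alpha)$.

For the bootstrap, apply Theorem 2.3 with $b$ replaced by $(a+b)/2$. The lower bound on the density gives $|c_{n,\xi}-c_\xi|\le(\log n)^C/n$ on $[(a+b)/2,2]$. This interval contains $\hat\alpha$ with high probability. So (C.1) also holds with $c_{n,\xi}(\hat\alpha)$ on the left, and the same conclusion follows. $\square$
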